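# Lower Bounds for Topological Conditional Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lara, Chancelier and Heymann characterize d-separation in two ways: by two nested closures, and by unnested closures together with a certificate, namely a splitting of the conditioning set $W$. We show that neither characterization can be essentially simplified. We consider all criteria that apply a first-order test to closures in first-order definable Alexandrov topologies on the (unordered) vertex set. Without a certificate, such a criterion needs quantifier rank of order $\log n$ on acyclic graphs of bounded degree with $n$ vertices, as if it used no closure at all. With certificates made of vertex subsets, encoded independently of the edges, any fixed criterion needs a number of bits proportional to $|W|$ in the worst case.

## 1 Introduction

Causal inference relies on reading conditional independence from a graph, and Pearl's d-separation [14] is the rule for doing so. As its definition involves all the paths between two vertices, several more convenient forms have been proposed. Lauritzen, Dawid, Larsen and Leimer [11] compute a set of ancestors, and then a connected component inside this set. De Lara, Chancelier and Heymann [3] (see also [2, 9]) equip the vertices with an Alexandrov topology and obtain two criteria. The first is an explicit formula, in which one transitive closure sits inside another. The second only compares two topological closures, but it requires a splitting of the conditioning set $W$, which serves as a certificate. A partition of the conditioning set also appears in the trek separation of Sullivant, Talaska and Draisma [16].

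One may hope that better chosen topologies on the vertices would remove both the nesting and the certificate. We prove that this is impossible for topologies defined by first-order formulas. We call a criterion *flat* when it combines closures in such topologies by quantifiers and Boolean connectives. On graphs with at most $n$ vertices, a flat criterion for d-separation needs quantifier rank $\Omega(\log n)$, whereas rank $O(\log n)$ suffices without any closure (Theorem 9). In particular, the formula of [2, 3] has the least possible star height, even if complements and intersections are allowed (Corollary 10). If a fixed flat criterion receives vertex subsets as a certificate, and if their encoding does not depend on the edges, then it needs $\Omega(|W|)$ bits (Theorem 11). Both lower bounds hold on acyclic graphs with in-degrees and out-degrees at most five.

These bounds concern the form of a criterion, and not running time. Indeed, d-separation can be decided in linear time [6], and Shachter's Bayes-ball [15] computes a single closure on *two copies* of the vertex set. This is an instance of Immerman's normal form [10], which trades nesting for closures of higher arity. For this reason, the hierarchy theorems for transitive closure logic do not answer our question. The theorem of Grädel and McColm [7] on nesting applies regardless of arity, and the theorem of Grohe [8] on arity applies regardless of nesting, whereas d-separation is expressible as soon as either restriction is lifted. The recent lower bounds of Uezato and Nakamura [17] for the calculus of relations with closure concern the number of operations in an expression. We know of no earlier lower bound on the nesting that d-separation requires.

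Our main tool is a new acyclic gadget, in which the closure of a local relation cannot detect whether a collider has a descendant in $W$. We combine it with classical ideas: locality and cut-and-paste arguments [4, 12], a parity twist in the manner of Cai, Fürer and Immerman [1], and the quotient of a periodic graph [13].

In Sect. 2, we recall the two criteria of [3] and we define flat criteria. In Sect. 3, we build the gadget. In Sect. 4, we derive the lower bounds, each with a matching upper bound. Two technical lemmas are proved in Appendix A.

## 2 Flat topological criteria on a graph

In §2.1, we gather the known results that we use. In §2.2, we introduce flat criteria.

### 2.1 Background on closures, separation and logic

For integers $i\le j$, we write $[\![i,j]\!]=\{i,\dots,j\}$.

#### 2.1.1 Graphs and closures

A *graph* is a pair $(\mathcal V,\mathcal E)$ with $\mathcal E\subset\mathcal V\times\mathcal V$. All our graphs are finite. A graph has *degree at most five* if each vertex has at most five parents and at most five children. Distances and balls are taken with the directions of the edges ignored.

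For a binary relation $\mathcal R$ on $\mathcal V$, we denote by $\mathcal R^{-1}$ its converse, by $\mathcal R^+$ its transitive closure, and by $\mathcal R^*$ its reflexive and transitive closure. Composition is written as a product, $\Delta_\Gamma$ is the identity relation on $\Gamma\subset\mathcal V$, and $\Delta=\Delta_{\mathcal V}$. Every relation $\mathcal R$ induces an Alexandrov topology, in which the closure of $\Gamma$ is the set of all $u$ such that $u\,\mathcal R^*v$ for some $v\in\Gamma$ [3, §2.2].

#### 2.1.2 Two characterizations of d-separation

Let $W\subset\mathcal V$ and $\mathcal E^W=\Delta_{W^c}\mathcal E$. We denote by $\overline{\Gamma}^W$ the closure of $\Gamma$ in the topology induced by $\mathcal E^W$. We set
$$
\mathcal B=\mathcal E(\mathcal E^W)^*,\qquad
\mathcal K=\big((\mathcal E^W)^{-1}\big)^+(\mathcal E^W)^+,\qquad
\mathcal C=(\Delta_W\mathcal K\Delta_W)^+\cup\Delta_W,
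$$
$$
\mathcal A^W=\Delta\cup\mathcal B\cup\mathcal B^{-1}\cup\mathcal K\cup(\mathcal B\cup\mathcal K)\,\mathcal C\,(\mathcal B^{-1}\cup\mathcal K).\tag{1}
$$
The nesting occurs in the cousinhood relation $\mathcal C$.

**Theorem 1** ([2] and [3, Sect. 3]). *For distinct vertices $\gamma,\lambda\notin W$, the following are equivalent:*

1. *$\gamma$ and $\lambda$ are d-separated given $W$;*
2. *$(\gamma,\lambda)\notin\mathcal A^W$;*
3. *there is a splitting $W=W_\gamma\sqcup W_\lambda$ such that*
$$
\overline{\{\gamma\}\cup W_\gamma}^{\,W}\cap\overline{\{\lambda\}\cup W_\lambda}^{\,W}=\emptyset.\tag{2}
$$

#### 2.1.3 First-order formulas and locality

A *colored graph* is a tuple $G=(\mathcal V,\mathcal E,W,P_1,\dots,P_k)$, where $k\ge0$ and the $P_j$ are subsets of $\mathcal V$. The *color* of a vertex is the set of the indices $j$ such that it belongs to $P_j$. Isomorphisms preserve $\mathcal E$, $W$ and the colors.

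*First-order formulas* are built from the atoms $u=v$, $u\,\mathcal E\,v$, $u\in W$ and $u\in P_j$ by Boolean connectives and quantifiers over vertices. No order on the vertices is available. The *rank* of a formula is the nesting depth of its quantifiers.

We denote by $\mathcal N_r(u)$ the colored subgraph induced by the ball of radius $r$ around $u$, with $u$ distinguished. Its isomorphism class is the *$r$-type* of $u$. Likewise, $\mathcal N_r(u,v)$ is induced by the union of the two balls, with $u$ and $v$ distinguished. We use Hanf locality in the following form.

**Theorem 2** ([4] and [12, Chapter 4]). *Let $\psi(u,v)$ be a first-order formula of rank at most $m$, and let $r\ge3^{m+1}$. Let $G$ and $G'$ be colored graphs, possibly equal, such that some bijection between their vertex sets preserves $r$-types. If $\mathcal N_r(u,v)$ in $G$ is isomorphic to $\mathcal N_r(u',v')$ in $G'$, then $\psi(u,v)$ holds in $G$ if and only if $\psi(u',v')$ holds in $G'$.*

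### 2.2 Flat criteria

Once its parameters $z=(z_1,\dots,z_j)$ are fixed, a first-order formula $\varphi(\cdot,\cdot,z)$ defines a binary relation, hence an Alexandrov topology on $\mathcal V$.

**Definition 3** (Flat criterion). For a first-order formula $\varphi(\cdot,\cdot,z)$, the *closure atom* $u\preceq_\varphi v$ has free variables $u,v,z$, and states that $u$ lies in the closure of $\{v\}$ for this topology. Its rank is that of $\varphi$. A *flat formula* is built from first-order atoms and closure atoms by Boolean connectives and quantifiers over vertices, each quantifier adding one to the rank. A *flat criterion with $k$ sets* is a flat formula $\Phi(\gamma,\lambda)$, with two free variables, on graphs colored by $P_1,\dots,P_k$.

A flat criterion may thus use many topologies, which may depend on $\gamma$, on $\lambda$ and on quantified vertices. It can express interiors, dual topologies and connected components. However, the definition of a topology may not itself contain a closure.

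**Example 4.** Write $\preceq$ for the closure atom of $\mathcal E^W$, and take $W_\gamma=W\cap P_1$ and $W_\lambda=W\setminus P_1$. Then (2) reads
$$
\neg\,\exists u,v,v'\ \big(v\in\{\gamma\}\cup W_\gamma\ \wedge\ v'\in\{\lambda\}\cup W_\lambda\ \wedge\ u\preceq v\ \wedge\ u\preceq v'\big).
$$
This is a flat criterion of rank three with one set.

## 3 A switch that local closures do not detect

In §3.1, we describe a gadget with two positions. In §3.2, we show that, seen from outside the gadget, the closure of a local relation is the same in both positions.

### 3.1 Definition of the switch

Fix an integer $\rho\ge1$. We set $L=10^7\rho^7$ and $H=3L$, and we choose a prime $p$ with $4H<p<8H$. For $a$ in the torus $\mathbb T=(\mathbb Z/p\mathbb Z)^2$, we denote by $|a|$ the least Euclidean norm of a representative of $a$.

The *slab* $S$ is the acyclic graph on $[\![0,H]\!]\times\mathbb T$ with edges
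$$
(t,a)\to(t+1,a+e),\qquad 0\le t<H,\quad e\in\{(0,0),(\pm1,0),(0,\pm1)\}.
$$
We call $t$ the *height* and $a$ the *column* of the vertex $(t,a)$. With the columns $a_1=(H,0)$ and $a_2=(2H,0)$, we single out the vertices
$$
o=\big(0,(0,0)\big),\qquad c_1=(H,a_1),\qquad c_2=(H,a_2).
$$
The vertex $c_1$ is a descendant of $o$, and $c_2$ is not.

The *$\rho$-switch* consists of the slab and of two more vertices $w$ and $w'$. It is *on* when it has the edges $c_1\to w$ and $c_2\to w'$. It is *off* when it has the edges $c_2\to w$ and $c_1\to w'$ instead. To *toggle* the switch is to pass from one position to the other. Thus, $w$ is a descendant of $o$ exactly when the switch is on. The switch has $O(\rho^{21})$ vertices.

We say that a colored graph $G$ contains a *plain* $\rho$-switch when:

- the switch is an induced subgraph of $G$;
- $o$ is its only vertex that may have neighbors outside the switch;
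- the vertices of the slab lie outside $W$ and all have the same color.

In that case, let $G'$ be obtained by toggling. For $i=1,2$, the *tube* $T_i$ consists of the child of $c_i$ in $G$ and of the vertices $(t,a)$ with $|a-a_i|\le L$. Let $\theta$ be the permutation of $\mathcal V$ that translates the slab vertices of $T_1$ by $a_2-a_1$, translates those of $T_2$ by $a_1-a_2$, and fixes all other vertices, including $w$ and $w'$. Since the columns of $o,c_1,c_2$ are at least $3L$ apart, we have
$$
\mathcal N_\rho(u)\text{ in }G\ \cong\ \mathcal N_\rho(\theta u)\text{ in }G',\qquad\forall u\in\mathcal V.\tag{3}
$$
When $u$ is in a tube, the isomorphism is the corresponding translation, extended by fixing $w$ and $w'$. Otherwise, it is the identity.

### 3.2 Closure of a local relation

**Definition 5** (Local rule). A *$\rho$-local rule* is a class, closed under isomorphism, of colored graphs with two distinguished vertices. On each colored graph $G$, it defines a relation $\mathcal R_G$ as follows: $u\,\mathcal R_G\,v$ holds when $v$ is within distance $\rho$ of $u$ and $(\mathcal N_\rho(u),v)$ belongs to the class. The pairs in $\mathcal R_G$ are called *steps*.

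A local rule acts in the same way at all heights in the middle of the slab. We shall see that, if it allows a trip from $o$ to $c_1$ and back, then it also allows travel around the torus, where $c_1$ and $c_2$ look alike.

**Proposition 6.** *Let $G$ contain a plain $\rho$-switch, and let $G'$ be obtained by toggling it. For every $\rho$-local rule and all vertices $u,v$ outside the switch, we have*
$$
u\,\mathcal R_G^*\,v\iff u\,\mathcal R_{G'}^*\,v .
$$

*Proof.* A vertex is *critical* if it is within distance $\rho$ of $c_1$ or $c_2$. Critical vertices lie in the tubes, and the steps that start at any other vertex are the same in $G$ and $G'$. A vertex of the slab is *regular* if it is at distance more than $\rho$ from each of $o,c_1,c_2$. The steps that start at a regular vertex are the same in $G$, in $G'$, and in the slab $S$ taken alone with its color.

A step of $\mathcal R_S$ from $(t,a)$ to $(t',a')$ satisfies $|t'-t|\le\rho$, and its *shift* $a'-a$ has norm at most $\rho$. Let $Q$ be the graph on $[\![0,H]\!]$ that has an edge from $t$ to $t'$ whenever such a step exists. A height $t$ is *mobile* if some step with nonzero shift leads from height $t$ to a height in the same strongly connected component of $Q$.

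By symmetry, it suffices to turn an $\mathcal R_G$-path $\pi$ from $u$ to $v$ into an $\mathcal R_{G'}$-path. We may assume that $\pi$ visits a critical vertex. We proceed in three stages.

First, we bound the number of components of $Q$. Give height $0$ to the vertices outside the switch, and height $H$ to $w$ and $w'$. Each step changes the height by at most $\rho$, and $\pi$ goes from height $0$ to a height at least $H-\rho$ and back. Hence it crosses the height $H/2$ in both directions. The two crossing steps start at regular vertices, with heights in $[\![\rho,H-\rho]\!]$. By Lemma 13 in Appendix A, the graph $Q$ has at most $3\rho$ strongly connected components.

Second, call $y$ a *transfer vertex* if $y\,\mathcal R_{G'}^*\,\theta y$ and $\theta y\,\mathcal R_{G'}^*\,y$. Consider a piece of $\pi$ that lies in one tube, whose steps all start at regular vertices, and whose first and last columns are at least $L-3\rho$ apart. We claim that one of its steps starts at a transfer vertex.

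Project the piece onto $\mathbb T$ and erase loops. This yields at least $L/\rho-3$ steps with nonzero shifts that start in distinct columns. A walk in $Q$ never returns to a component that it has left, so fewer than $3\rho$ of these steps change component. All the others start at mobile heights. Let $X\subset\mathbb T$ be the exceptional set of Lemma 14 in Appendix A. Since
$$
L/\rho-3-3\rho>2\cdot10^6\rho^6\ge2|X|,
$$
one of these steps starts at a vertex $y$ of mobile height such that neither $y$ nor $\theta y$ has its column in $X$. By Lemma 14, $y$ and $\theta y$ are joined in both directions by paths of regular vertices. This proves the claim.

Third, we reroute $\pi$. Consider a maximal subpath that lies in one tube $T_i$ and visits a critical vertex. As $u$ and $v$ are outside the switch, the first and last columns of this subpath are at distance more than $L-\rho$ from $a_i$. The claim applies to its initial piece, up to the first critical vertex. It also applies to its final piece, which starts just after the last critical vertex, in a column within $2\rho$ of $a_i$.

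We obtain transfer vertices $y$ and $y'$ such that all the critical vertices of the subpath lie between them. By (3), $\theta$ maps the portion from $y$ to $y'$ onto an $\mathcal R_{G'}$-path from $\theta y$ to $\theta y'$. Therefore
$$
y\ \mathcal R_{G'}^*\ \theta y\ \mathcal R_{G'}^*\ \theta y'\ \mathcal R_{G'}^*\ y'.
$$
We make this replacement in each such subpath. All the remaining steps of $\pi$ start at noncritical vertices, hence are steps of $\mathcal R_{G'}$. ∎

## 4 Lower bounds on nesting and on certificates

In §4.1, we assemble switches into graphs on which d-separation computes a parity. We treat nesting in §4.2 and certificates in §4.3. Both rest on Proposition 8, whose proof is postponed to §4.4.

### 4.1 Ladders of switches

Given a rank $q\ge0$, we set
$$
r=3^{q+3},\qquad\rho=3r+1.\tag{4}
$$
Let $N\ge1$ and $x\in\{0,1\}^N$. Bits are added modulo two, and $e_i$ is the $i$-th unit vector. The *ladder* $G_x$ is built as follows.

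- It has vertices $f_{i,\alpha}$, called *forks*, for $i\in[\![0,N]\!]$ and $\alpha\in\{0,1\}$.
- For each $i\in[\![1,N]\!]$ and $\alpha,\alpha'\in\{0,1\}$, it has a $\rho$-switch whose vertex $o$ has the two parents $f_{i-1,\alpha}$ and $f_{i,\alpha'}$. This switch is on if and only if $\alpha+\alpha'=x_i$.
- The set $W$ consists of the vertices $w$ of the $4N$ switches, and $\gamma=f_{0,0}$, $\lambda=f_{N,0}$.

The ladder is acyclic and has degree at most five. Only its edges depend on $x$. Its *level* $i$ consists of the four switches of index $i$ and of their four forks. Each level has $\sigma=O(\rho^{21})$ vertices.

**Lemma 7.** *In $G_x$, the vertices $\gamma$ and $\lambda$ are d-separated given $W$ if and only if $x_1+\dots+x_N=1$.*

*Proof.* The closure of a fork is reduced to this fork. The closure of the vertex $w$ of a switch consists of vertices of this switch, together with its two forks if the switch is on.

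Call *strand* the set of the forks $f_{i,x_1+\dots+x_i}$ for $i\in[\![0,N]\!]$. It contains $\gamma$. A switch that is on has either both of its forks in the strand or none. In level $i$, exactly one switch has both forks in the strand. It is on, and we denote its vertex $w$ by $w_i$.

If the sum of the bits is $1$, then $\lambda$ is not in the strand, and $W_\gamma=\{w_1,\dots,w_N\}$ satisfies (2). If the sum is $0$, then any two consecutive terms of the sequence $\gamma,w_1,\dots,w_N,\lambda$ have intersecting closures, so that no splitting satisfies (2). Theorem 1 gives the result. ∎

A *window* is an interval $I\subset[\![2,N-1]\!]$, and its vertices are those of the levels $i\in I$. Given sets $P=(P_1,\dots,P_k)$, a window is *uniform* if its vertices in $W$ all have one color and its other vertices all have one color. When $k=0$, every window is uniform.

**Proposition 8.** *For all $q,k\ge0$, there is an integer $\ell=\ell(q,k)$ with the following property. Let $N$ and $P$ be arbitrary, and let $I$ be a uniform window with $\ell$ indices. Then, for all $x$ and all $i\in I$, every flat criterion of rank at most $q$ with $k$ sets takes the same value at $(\gamma,\lambda)$ in $(G_x,P)$ and in $(G_{x+e_i},P)$. Moreover, $\ell(q,0)\le2^{O(q+1)}$.*

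### 4.2 Nested closures cannot be avoided

A criterion with no sets *decides d-separation* on a graph if, for every $W$ and all distinct $\gamma,\lambda\notin W$, it holds exactly when $\gamma$ and $\lambda$ are d-separated given $W$.

**Theorem 9.** *There is an absolute constant $C$ such that every flat criterion of rank at most $q$, with no sets, fails to decide d-separation on some acyclic graph of degree at most five with at most $C^{q+1}$ vertices.*

*Conversely, for every $n$, some first-order formula of rank $2\lceil\log_2n\rceil+O(1)$ decides d-separation on all graphs with at most $n$ vertices.*

*Proof.* Take $N=\ell(q,0)+2$. By Proposition 8, the criterion takes the same value on $G_0$ and on $G_{e_2}$. By Lemma 7, it is wrong on one of them. These graphs have at most $N\sigma\le2^{O(q+1)}$ vertices, by (4).

Conversely, on at most $n$ vertices, $\mathcal R^*$ is obtained from $\Delta\cup\mathcal R$ by $\lceil\log_2n\rceil$ squarings. Each squaring adds one to the rank. We make this substitution at the two depths of closure in (1), and we apply Theorem 1. ∎

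A *relational expression* is a term built from $\mathcal E$, $\Delta$ and $\Delta_W$ by union, intersection, complement, converse, composition, and the operations $^+$ and $^*$. Its *star height* is the nesting depth of the last two operations.

**Corollary 10.** *The least star height of a relational expression that agrees with $\mathcal A^W$ on $W^c\times W^c$, for all finite graphs and all $W$, is two. The same holds if only acyclic graphs of degree at most five are considered.*

*Proof.* The expression (1) has star height two. An expression of star height zero is a first-order formula, so that an expression of star height at most one is a flat formula. If it agreed with $\mathcal A^W$, its negation would contradict Theorem 9. ∎

### 4.3 Certificates have linear length

Let $\Phi$ be a flat criterion with $k$ sets. Fix $\mathcal V$, $W$ and distinct $\gamma,\lambda\notin W$, as well as a class of graphs on $\mathcal V$. A *list of certificates* is a set $\mathbb L$ of $k$-tuples of subsets of $\mathcal V$ such that, for every graph $(\mathcal V,\mathcal E)$ in the class,
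$$
\gamma,\lambda\text{ are d-separated given }W\iff\exists P\in\mathbb L,\ \ \Phi(\gamma,\lambda)\text{ holds in }(\mathcal V,\mathcal E,W,P).\tag{5}
$$
The list may depend on $\mathcal V,W,\gamma,\lambda$ in any way, but not on the edges. A certificate is then specified by $\log_2|\mathbb L|$ bits. In Example 4, the subsets of $W$ form such a list, with $|W|$ bits.

**Theorem 11.**

1. *For every flat criterion $\Phi$, there is $c>0$ with the following property. For all large $N$, there exist $\mathcal V,W,\gamma,\lambda$, with $|W|=4N$ and $|\mathcal V|=O(N)$, such that every list of certificates for the acyclic graphs of degree at most five satisfies $\log_2|\mathbb L|\ge c|W|$.*
2. *For every $\varepsilon>0$, there is a flat criterion with one set which, for all $\mathcal V,W,\gamma,\lambda$, has a list of certificates for all graphs on $\mathcal V$ with $\log_2|\mathbb L|\le\varepsilon|W|$.*

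*Proof.*

• (Item 1). Let $\Phi$ have rank $q$ and $k$ sets, and let $\ell=\ell(q,k)$. We take $\mathcal V,W,\gamma,\lambda$ from the ladders with $N$ levels. Let $g$ be a uniformly random permutation of $\mathcal V$ that fixes $\gamma$ and $\lambda$ and preserves $W$.

By Lemma 7 and (5), for every $g$, some $P\in\mathbb L$ is accepted on the relabeled graph $gG_{e_1}$. For this $P$, the coloring $g^{-1}P$ has no uniform window with $\ell$ indices. Otherwise, by Proposition 8, $P$ would also be accepted on some $gG_{e_1+e_i}$, where $\gamma$ and $\lambda$ are not d-separated. Hence
$$
1\le\sum_{P\in\mathbb L}\mathbb P\big(g^{-1}P\text{ has no uniform window with }\ell\text{ indices}\big).\tag{6}
$$

Now fix $P$. Each of the two classes $W$ and $\mathcal V\setminus(W\cup\{\gamma,\lambda\})$ has at least $4N$ elements. In each class, select a most frequent color. It covers at least a fraction $2^{-k}$ of the class. Choose $\nu=\lfloor N/(2^k\ell\sigma)\rfloor$ windows with $\ell$ indices and with no vertex in common. Together they have at most $N/2^k$ vertices, which is less than half the number of vertices of either selected color.

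Reveal the images under $g$ of these vertices one at a time, window after window. Whatever has been revealed, the next image has the selected color of its class with probability at least $2^{-k-1}$. Thus, given the previous windows, each window is uniform with probability at least $\eta=2^{-(k+1)\ell\sigma}$. By (6), we get $|\mathbb L|\ge(1-\eta)^{-\nu}$. As $\eta$, $\ell$ and $\sigma$ do not depend on $N$, Item 1 follows.

• (Item 2). Join two elements of $W\cup\{\gamma\}$ when their closures intersect, and let $D$ be the component of $\gamma$ in this auxiliary graph. Fix an integer $h\ge2$. The criterion tests (2) for the set $W_\gamma$ of the elements of $W$ within auxiliary distance $h$ of $P_1\cup\{\gamma\}$. It is flat, and it only accepts d-separated pairs, by Theorem 1.

Suppose that $\gamma$ and $\lambda$ are d-separated. Any splitting that satisfies (2) puts $D\cap W$ on the side of $\gamma$, so the closures of $D$ and of $\{\lambda\}$ are disjoint. The closures of $D$ and of $W\setminus D$ are disjoint by the definition of $D$. Hence $W_\gamma=D\cap W$ satisfies (2).

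Sort the elements of $D\cap W$ by their auxiliary distance to $\gamma$ modulo $h$, and let $P_1$ be a smallest of these $h$ classes. Then $|P_1|\le|W|/h$. Following a shortest path towards $\gamma$ shows that each element of $D$ is within distance $h$ of $P_1\cup\{\gamma\}$. So the criterion recovers $D\cap W$ and accepts.

The subsets of $W$ of size at most $|W|/h$ therefore form a list of certificates. Their number is at most $2^{H_2(1/h)|W|}$, where $H_2$ is the binary entropy. We take $h$ such that $H_2(1/h)\le\varepsilon$. ∎

### 4.4 Proof of Proposition 8

We keep $r$ and $\rho$ as in (4). A flat formula is *blind* if, in every colored graph, toggling a plain $\rho$-switch leaves its value unchanged whenever its free variables are assigned outside the switch. First-order atoms are blind.

A first-order relation may join distant vertices, so that Proposition 6 does not apply directly to closure atoms. The next lemma shows that few such long steps are needed.

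**Lemma 12.** *Let $\varphi(u,v,z_1,\dots,z_j)$ be a first-order formula of rank at most $q+2-j$. Let $\varphi_0$ be the conjunction of $\varphi$ with the condition that $u$ and $v$ are within distance $2r+1$, and set*
$$
\widehat\varphi=\varphi\vee(u\preceq_{\varphi_0}v).
$$

1. *The formula $\widehat\varphi$ is blind.*
2. *Consider a colored graph with at most $\tau$ distinct $r$-types, whose balls of radius $\rho$ have at most $\beta$ vertices. For all values of the parameters, the relation $\preceq_\varphi$ equals the $M'$-th power of the relation $\widehat\varphi$ whenever*
$$
M'\ge M:=2\big(\tau+(q+2)\beta\big)(\beta+1)+1.\tag{7}
$$

*Proof.* Fix the parameters, and mark each of them by a new singleton set. In the marked graph, $\varphi$ is equivalent to a formula $\psi(u,v)$ without parameters, of rank at most $q+2$. Theorem 2 applies to $\psi$ with the radius $r$. We call a pair of vertices *short* if their distance is at most $2r+1$, and *long* otherwise.

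• (Item 1). Let $u$, $v$ and the parameters lie outside a plain switch. The switch remains plain after marking. Let $G$ and $G'$ be the marked graphs before and after toggling. By (3), the bijection $\theta$ preserves $r$-types. By Theorem 2, the value of $\psi$ at a pair, in either graph, is one and the same function of the isomorphism class of the $r$-neighborhood of the pair. As $\mathcal N_r(u,v)$ is unchanged by toggling, so is the value of $\varphi$.

The $r$-neighborhood of a short pair lies in the ball of radius $\rho=3r+1$ around its first vertex. Hence a single $\rho$-local rule defines the relation $\varphi_0$ in both $G$ and $G'$. By Proposition 6, the value of $u\preceq_{\varphi_0}v$ is unchanged too.

• (Item 2). The marked graph has at most $\tau+(q+2)\beta$ distinct $r$-types. Consider a shortest $\psi$-path between two vertices. Among its long steps, consider those that end at a vertex of a given $r$-type. Let $(y,y')$ be the first of them, and let $y''$ be the end of a later one.

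If the pair $(y,y'')$ were long, then $\mathcal N_r(y,y'')$ would be isomorphic to $\mathcal N_r(y,y')$, each being a disjoint union of two balls with no edge between them. Then $\psi(y,y'')$ would hold by Theorem 2, and the path could be shortened. So $y''$ is within distance $2r+1$ of $y$. Since the vertices of the path are distinct, there are at most $\beta+1$ long steps for each type.

The path thus has at most $(M-1)/2$ long steps. Each long step, and each run of short steps, is a single step of $\widehat\varphi$. As $\widehat\varphi$ is reflexive and is contained in $\preceq_\varphi$, the result follows. ∎

*Proof of Proposition 8.* First, we rewrite the criterion in terms of blind formulas. In a ladder, a ball of radius $\rho$ around a vertex of level $i$ lies in the levels $i-\rho,\dots,i+\rho$. So it has at most $\beta=(2\rho+1)\sigma$ vertices. It does not reach the vertices $c_1,c_2$ of the switches of other levels. Hence the $r$-type of a vertex of level $i$ is determined by its position in the level, the bit $x_i$, the numbers $\min(i-1,r)$ and $\min(N-i,r)$, and the colors in its ball. There are thus at most
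$$
\tau=2\sigma(r+1)^2\,2^{k\beta}
$$
types, whatever $N$, $x$ and $P$.

Let $M$ be given by (7). We set $d_0=q+\lceil\log_2M\rceil$ and $\ell=3^{d_0}$. When $k=0$, the number $M$ is bounded by a polynomial in $\rho$, so that $\ell\le2^{O(q+1)}$.

In a criterion of rank at most $q$, a closure atom placed under $j$ quantifiers has at most $j+2$ parameters and has rank at most $q-j$. By Lemma 12, we may replace it by $\lceil\log_2M\rceil$ squarings of a blind formula. On all colored ladders, the criterion is therefore equivalent to a formula built from blind formulas with at most $d_0$ nested quantifiers.

Second, we note a symmetry. Let $i<j$ belong to a uniform window. Exchange the forks $f_{h,0}$ and $f_{h,1}$ for all $h\in[\![i,j-1]\!]$, and permute the switches accordingly. This changes the bits of index $i$ and $j$, and no other. Hence it is an isomorphism
$$
(G_{x+e_i},P)\cong(G_{x+e_j},P)\tag{8}
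$$
that fixes all the vertices outside the window.

Third, we prove the following statement by induction on the formula $\chi$.

> Let $\chi$ be built from blind formulas with at most $d$ nested quantifiers. Let $I$ be a uniform window with at least $3^d$ indices, and assign the free variables of $\chi$ outside this window. Then, for all $x$ and all $i\in I$, the formula $\chi$ has the same value in $(G_x,P)$ and in $(G_{x+e_i},P)$.

If $\chi$ is blind, we toggle the four switches of level $i$ one after the other. They are plain because the window is uniform. Boolean connectives preserve the statement.

There remains the case $\chi=\exists v\,\chi'$. Suppose that $\chi$ holds in $(G_x,P)$, with witness $v$. The vertex $v$ belongs to at most two levels, which are consecutive. So $I$ contains a window $I'$ that avoids $v$ and has at least $\lceil(3^d-2)/2\rceil\ge3^{d-1}$ indices. Take $j\in I'$. By the induction hypothesis, $\chi'$ holds in $(G_{x+e_j},P)$ with the same witness. Hence $\chi$ holds in $(G_{x+e_j},P)$, and then in $(G_{x+e_i},P)$ by (8). The reverse implication follows by exchanging $x$ and $x+e_i$.

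Finally, $\gamma$ and $\lambda$ lie outside every window. The statement with $d=d_0$ is the proposition. ∎

## 5 Conclusion

Among criteria built from first-order definable topologies on the vertices, the two characterizations of [3] are essentially optimal. The explicit formula has the least possible nesting of closures, and a single layer of closures saves at most a constant factor in quantifier rank. The splitting can be compressed by any constant factor, but no fixed flat criterion has a list of certificates of sublinear length. As our examples are acyclic, both lower bounds extend to every notion that reduces to d-separation on acyclic graphs, such as $\sigma$-separation [5].

Our proof uses the symmetries of a three-dimensional slab. We do not know whether the bounds persist on planar graphs, or when the formulas may refer to a linear order on the vertices.

## A Technical lemmas

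We fix a $\rho$-local rule and a slab $S$, disjoint from $W$ and of a single color. The graph $Q$, the mobile heights and the regular vertices are as in the proof of Proposition 6.

Translations and quarter turns of the torus are automorphisms of $S$. Hence, if $\mathcal R_S$ has a step from height $t$ to height $t'$ with shift $s$, then it has such a step from every column, with any of the four rotations of $s$ as its shift.

**Lemma 13.** *Suppose that $\mathcal R_S$ has a step that increases the height and a step that decreases it, both starting at heights in $[\![\rho,H-\rho]\!]$. Then $Q$ has at most $3\rho$ strongly connected components.*

*Proof.* Let $+b$ and $-b'$ be the two changes of height, with $1\le b,b'\le\rho$. The balls of radius $\rho$ around the vertices with heights in $[\![\rho,H-\rho]\!]$ are translates of one another. So $Q$ has the edges $t\to t+b$ and $t\to t-b'$ for every $t$ in this interval.

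Let $t$ and $t+b$ both lie in $[\![\rho,H-\rho]\!]$. Choose a subinterval $J$ with $b+b'$ elements that contains them. Map each $t'\in J$ to $t'+b$ if this belongs to $J$, and to $t'-b'$ otherwise. This map is addition of $b$ modulo $b+b'$. It is thus a permutation of $J$, and it follows edges of $Q$. Hence $t$ and $t+b$ lie on a common cycle of $Q$.

The heights in $[\![\rho,H-\rho]\!]$ therefore meet at most $b\le\rho$ components, and there are $2\rho$ other heights. ∎

**Lemma 14.** *There is a set $X\subset\mathbb T$, with $|X|\le10^6\rho^6$, that has the following property. For every mobile height $t$ and all columns $a,a'\notin X$, some $\mathcal R_S$-path made of regular vertices leads from $(t,a)$ to $(t,a')$.*

*Proof.* First, we define $X$. Let $F$ be the set of the columns within distance $3\rho$ of the column of $o$, $c_1$ or $c_2$. We have $|F|\le3(7\rho)^2<p$.

Let $m\in\mathbb Z^2$ satisfy $0<|m|\le2\rho$, and let $m^\perp$ be its quarter turn. Their determinant $|m|^2$ lies strictly between $0$ and $p$, so they form a basis of $\mathbb T$. Call a line of direction $m$ or $m^\perp$ *free* if it avoids $F$. In each of the two directions, at most $|F|$ of the $p$ lines are not free. Hence there are free lines in both directions, and at most $|F|^2$ points lie on no free line. Let $X$ be the union, over all such $m$, of these sets of points. Then
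$$
|X|\le(5\rho)^2(147\rho^2)^2\le10^6\rho^6 .
$$

Second, we build a horizontal move at a mobile height $t$. We represent shifts by vectors of $\mathbb Z^2$ of norm at most $\rho$. There is a step with shift $s_0\ne0$ from height $t$ to some height $t'$, and a walk in $Q$, possibly empty, from $t'$ back to $t$.

We realize this walk one step at a time, keeping its accumulated shift $y$ of norm at most $\rho$. This is possible because, among the four rotations of an available shift, one, say $s$, satisfies $\langle y,s\rangle\le-|y||s|/\sqrt2$, so that
$$
|y+s|^2\le|y|^2+|s|^2-\sqrt2\,|y||s|\le\max(|y|,|s|)^2\le\rho^2 .
$$
Let $y$ be the final accumulated shift. The initial step can be taken with shift $s_0$ or $-s_0$, and at least one of the vectors $y\pm s_0$ is nonzero. Call it $m$, so that $0<|m|\le2\rho$. For every column $a$, we have obtained an $\mathcal R_S$-path from $(t,a)$ to $(t,a+m)$ whose columns stay within distance $2\rho$ of $a$. By rotation, the same holds for $m^\perp$. When $a\notin F$, all the vertices of these paths are regular.

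Third, we repeat these moves. As $p$ is prime, they lead from any point of a free line to any other point of this line, at height $t$ and through regular vertices. Each free line of direction $m$ meets each free line of direction $m^\perp$. So any two points that lie on free lines can be joined in this way, and every column outside $X$ lies on a free line. ∎
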